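\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\dg}{\,\mathrm{d}\gamma}
\newcommand{\wto}{\rightharpoonup}
\renewcommand{\div}{\operatorname{div}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{asu}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Shape derivatives in nonlinear acoustics]{Shape derivatives in nonlinear acoustics from an exact duality identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The design of focused ultrasound devices leads to shape optimization problems for the Westervelt and Kuznetsov equations with Neumann excitation. Meliani and Nikoli\'c proved that the associated tracking functional is shape differentiable and found the boundary form of its derivative. We give a simpler, self-contained proof of their theorem. We extend the perturbed state across the boundary and solve the adjoint problem at the midpoint of the perturbed and unperturbed states. The increment of the cost then equals, with no remainder, the change of one surface integral and one volume integral under the motion of the domain, and the boundary formula follows on passing to the limit. The proof needs neither an energy estimate for the difference of two states nor a volume form of the derivative. One linear result, deduced from Lions' theorem, supplies both the states and the adjoint states. Smallness of the data is used only to construct the states.
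\end{abstract}

\maketitle

\section{Introduction}

Since Hadamard's memoir \cite{Had}, the first variation of a domain functional has been understood as a boundary integral, produced by the thin layer between the original and the displaced boundary. In high-intensity focused ultrasound, such formulas describe how the shape of the transducer affects the sound field in the focal region.

The model considered here is
\begin{equation}\label{eq:model}
(1-2k\dot\psi)\ddot\psi-c^2\Delta\psi-b\Delta\dot\psi-2\sigma\nabla\dot\psi\cdot\nabla\psi=0,
\end{equation}
where $b,c>0$ and $k,\sigma\in\R$. It contains the Westervelt ($\sigma=0$) and Kuznetsov ($\sigma=1$) equations for the velocity potential $\psi$. The medium occupies a domain $\Omega$, starts from rest, and is driven by Neumann data. Given a focal region $D_S$ with $\overline{D_S}\subset\Omega$, a window $D=D_S\times(t_0,t_1)$ and a target $\psi_D\in L^2(D)$, the cost is
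\begin{equation}\label{eq:J}
J(\Omega)=\frac12\int_D(\psi-\psi_D)^2\dx\dt .
\end{equation}

Shape derivatives for the Westervelt equation in pressure form were obtained in \cite{KP,MNWW,NK}; see also \cite{KT} for a coupled acoustics--structure model. For \eqref{eq:model}, the result is due to Meliani and Nikoli\'c \cite[Theorem~6]{MN}. Their proof, the only one we know of, follows the method of Ito, Kunisch and Peichl \cite{IKP}. It uses separate energy arguments for the state, for the contractivity of a fixed-point map, for H\"older continuity with respect to the shape, and for the adjoint state. H\"older continuity disposes of the quadratic remainders in the increment of $J$. This yields a volume expression for the derivative, which is brought to boundary form by repeated integration by parts.

We reach the boundary form directly. The perturbed state $\psi_d$ is extended across the boundary and compared with $\psi$ at the same points of $\Omega$. Both \eqref{eq:model} and \eqref{eq:J} are quadratic, so their linearizations at $\frac12(\psi_d+\psi)$ reproduce differences exactly. Testing with the corresponding adjoint state leaves only the terms caused by the motion of the boundary; this is identity \eqref{eq:key} below. With one choice of source in the adjoint problem, the identity gives continuity of the state with respect to the shape. With another, it gives the shape derivative. We obtain \cite[Theorem~6]{MN} in full, and we need neither its H\"older condition on the data nor its condition that the deformation vanish near $D_S$.

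The ingredients have well-known precedents. The midpoint adjoint is the quadratic case of Sturm's averaged adjoint \cite{Stu}, see also \cite{LS}. In those works it is applied to the problem transported to the reference domain, and it produces the volume expression. Comparing solutions at fixed points of space is the classical approach of \cite{Had,GS}. It is the combination of the two that shortens the proof. To construct the states we perturb a linear isomorphism, as Meyer and Wilke \cite{MW} do in $L^p$ spaces. The device of applying elliptic regularity to $c^2u+b\dot u$ is taken from \cite{MN}. No result of these papers is used in our proofs.

Section~\ref{sec:state} constructs the states, uniformly with respect to the deformation. Section~\ref{sec:adj} treats the adjoint problem. Section~\ref{sec:cont} proves the duality identity and the continuity of the state. In Section~\ref{sec:der} we prove the main result, Theorem~\ref{th:main}, and discuss the other objectives of \cite{MN}. The appendix contains an elementary lemma on integrals over moving domains.

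\subsection*{Notation}
Throughout, $\Omega\subset\R^l$, $l\in\{2,3\}$, is a bounded $C^{2,1}$ domain with boundary $\Gamma$, outer normal $n$ and mean curvature $\kappa=\div_\Gamma n$. We fix $T>0$ and $0\le t_0<t_1\le T$, and put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$ and $V=H^1(\Omega)$. The product of $L^2(\Omega)$ is $(\cdot,\cdot)$, and $\langle\cdot,\cdot\rangle$ is the pairing of $V^*$ with $V$. Dots denote time derivatives, and $L^q(Z)$ means $L^q(0,T;Z)$. The space $H^j_\circ(Z)$ consists of the functions in $H^j(0,T;Z)$ whose derivatives of order less than $j$ vanish at $t=0$. The operator
\[
\Lambda=c^2+b\,\partial_t
\]
is an isomorphism from $H^1_\circ(Z)$ onto $L^2(Z)$, with inverse
\[
(\Lambda^{-1}\Theta)(t)=\frac1b\int_0^te^{-c^2(t-s)/b}\,\Theta(s)\ds .
\]
Constants implied by $\lesssim$ never depend on the deformation parameter $d$.

\section{Analysis of the state problem}\label{sec:state}

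The state problem is
\begin{equation}\label{eq:state}
\psi\text{ solves \eqref{eq:model} in }Q,\qquad \partial_n\psi=g\ \text{ on }\Sigma,\qquad \psi(0)=\dot\psi(0)=0 .
\end{equation}
We look for solutions in the same space as \cite{MN}, namely
\[
W(\Omega)=\{u\in H^1(H^3(\Omega))\cap H^2(H^1(\Omega)):\ \ddot u\in L^\infty(L^2(\Omega))\}.
\]
The nonlinear terms of \eqref{eq:model} form a time derivative. Accordingly, we put
\begin{equation}\label{eq:e}
N(u)=\partial_t\bigl(\dot u-k\dot u^2-\sigma|\nabla u|^2\bigr),\qquad
e(u,\phi)=N(u)\phi+\nabla\Lambda u\cdot\nabla\phi .
\end{equation}
By Green's formula and the injectivity of $\Lambda$, a function $\psi\in W(\Omega)$ with zero initial data solves \eqref{eq:state} if and only if $g(0)=0$ on $\Gamma$ and
\begin{equation}\label{eq:weak}
\int_0^T\!\!\int_\Omega e(\psi,\phi)\dx\dt=\int_0^T\!\!\int_\Gamma\phi\,\Lambda g\dg\dt
\qquad\text{for all }\phi\in L^2(V).
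\end{equation}

\medskip
\noindent\textbf{Auxiliary results.} We rely on three textbook facts.

\smallskip
(A) \emph{Lions' theorem} \cite[Chapter~3, \S4]{LM}. Let $K(t)\colon V\to V^*$ be linear and weakly measurable in $t$, with $\|K(t)\|\le C_0$ and
$\langle K(t)y,y\rangle\ge C_0^{-1}\|y\|_V^2-C_0\|y\|_{L^2}^2$.
For $F\in L^2(V^*)$ and $y_0\in L^2(\Omega)$, the problem $\dot y+Ky=F$, $y(0)=y_0$ has a unique solution in $L^2(V)\cap H^1(V^*)$, and
\[
\|y\|_{L^2(0,t;V)}\le C(C_0,T)\bigl(\|y_0\|_{L^2}+\|F\|_{L^2(0,t;V^*)}\bigr),\qquad t\le T .
\]

(B) \emph{Regularity for the Neumann problem} \cite[Theorems~2.4.2.7 and~2.5.1.1]{Gri}. Let $j\in\{0,1\}$, $f\in H^j(\Omega)$ and $\mu\in H^{j+1/2}(\Gamma)$. If $\Theta\in V$ satisfies $(\nabla\Theta,\nabla\phi)=(f,\phi)+\int_\Gamma\mu\phi\dg$ for all $\phi\in V$, then
\[
\|\Theta\|_{H^{j+2}}\lesssim\|f\|_{H^j}+\|\mu\|_{H^{j+1/2}(\Gamma)}+\|\Theta\|_V .
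\]

(C) \emph{Embeddings and products.} As $l\le3$, we have $H^1\hookrightarrow L^6$, $H^2\hookrightarrow C^{0,1/2}$ and $W^{2,1}\hookrightarrow W^{1,3/2}\cap L^2$, on $\Omega$ and on $\R^l$. By H\"older's inequality and duality, the following products are therefore bounded:
\begin{gather*}
H^2\cdot H^1\subset H^1,\qquad H^1\cdot H^1\subset W^{1,3/2},\qquad H^2\cdot W^{2,1}\subset W^{2,1},\\
H^2\cdot V^*\subset V^*,\qquad L^2\cdot V\subset V^* .
\end{gather*}
Moreover, $L^2(V)\cap H^1(V^*)\hookrightarrow C(L^2)$ and $L^2(H^3)\cap H^1(H^1)\hookrightarrow C(H^2)$ by \cite[Chapter~1, Theorem~3.1]{LM}. In particular, $\dot u$ and $\nabla u$ belong to $C(H^2)$ when $u\in W(\Omega)$.

\medskip
\noindent\textbf{A linear equation.} The following proposition serves both the state problem and the adjoint problem.

\begin{proposition}\label{pr:lin}
Let $a\in L^\infty(H^2)$ with $a\ge\alpha>0$, and let $\beta\in L^\infty(H^2)^l$. For $F\in L^2(V^*)$ and $y_0\in L^2(\Omega)$, there is a unique $u\in H^1_\circ(V)$ with $a\dot u\in H^1(V^*)$, $(a\dot u)(0)=y_0$ and
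\begin{equation}\label{eq:lin}
\langle\partial_t(a\dot u),\phi\rangle+(\nabla\Lambda u+\dot u\beta,\nabla\phi)=\langle F,\phi\rangle
\qquad\text{for all }\phi\in V,\text{ a.e.\ in time}.
\end{equation}
If $F\in L^2(Q)$, then
\[
\|u\|_{H^1(V)}+\|u\|_{L^2(H^2)}\le C\bigl(\|F\|_{L^2(Q)}+\|y_0\|_{L^2}\bigr),
\]
where $C$ depends on $a$ and $\beta$ only through $\alpha$ and a bound for their norms.
\end{proposition}

\begin{proof}
Multiplication by $a$ and by $1/a$ is bounded on $V$, uniformly in time. We may thus take $y=a\dot u\in L^2(V)$ as the unknown. Then \eqref{eq:lin} reads $\dot y+Ky+Gy=F$, where
\[
\langle Ky,\phi\rangle=\Bigl(\frac ba\nabla y+y\zeta,\nabla\phi\Bigr),\qquad
\langle Gy(t),\phi\rangle=c^2\Bigl(\nabla\int_0^t\frac ya\ds,\nabla\phi\Bigr),
\]
and $\zeta=b\nabla(1/a)+\beta/a\in L^\infty(L^6)$. Since
\[
|(y\zeta,\nabla y)|\le\|\zeta\|_{L^6}\|y\|_{L^3}\|\nabla y\|_{L^2}\lesssim\|y\|_{L^2}^{1/2}\|y\|_V^{3/2},
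\]
Young's inequality shows that (A) applies to $K$. Let $\bar y$ be the solution given by (A) for the data $(F,y_0)$, and let $Sy$ be the one for $(-Gy,0)$. Our problem is $y=\bar y+Sy$. From $\|Gy(s)\|_{V^*}\lesssim\|y\|_{L^2(0,s;V)}$ we get
\[
\|Sy\|^2_{L^2(0,t;V)}\le C\int_0^t\|y\|^2_{L^2(0,s;V)}\ds ,
\]
and by iteration $\|S^j\|^2\le(CT)^j/j!$. Hence $1-S$ is invertible on $L^2(V)$. This proves existence, uniqueness and the bound in $H^1(V)$.

Now let $F\in L^2(Q)$, and put $\Theta=\Lambda\int_0^tu\ds$ and $\xi=\int_0^t\dot u\beta\ds$. By (C), $\|\xi\|_{L^\infty(H^1)}\lesssim\|u\|_{H^1(V)}$. Integrating \eqref{eq:lin} over $(0,t)$ gives
\[
(\nabla\Theta,\nabla\phi)=\Bigl(y_0-y+\int_0^tF\ds+\div\xi,\ \phi\Bigr)-\int_\Gamma(\xi\cdot n)\phi\dg .
\]
Thus (B) bounds $\Theta$ in $L^2(H^2)$, and with it $u=\partial_t\Lambda^{-1}\Theta$.
\end{proof}

\subsection{Shape deformations and uniform solvability}

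Let $U\supset\overline\Omega$ be a bounded hold-all domain, and fix a direction
\[
h\in\mathcal D=\{h\in C^{2,1}(\overline U,\R^l):\ h|_{\partial U}=0\}.
\]
For small $|d|$ put $F_d=\mathrm{id}+dh$, $\Omega_d=F_d(\Omega)$ and $\Gamma_d=F_d(\Gamma)$. The quantities
\[
I_d=\det DF_d,\qquad M_d=I_d\,DF_d^{-1}DF_d^{-T},\qquad w_d=I_d\,|DF_d^{-T}n|
\]
tend in $C^{1,1}$ to $1$, the identity matrix and $1$, respectively, as $d\to0$. We denote by $\psi_d$ the state on $\Omega_d$, and write $\psi=\psi_0$.

\begin{asu}\label{as:g}
The Neumann datum on $\Gamma_d$ is the trace of a fixed function $g\in H^1(W^{2,1}(U))$.
\end{asu}

\begin{asu}\label{as:small}
For all small $|d|$, the function $g^d=(g\circ F_d)|_\Gamma$ has norm at most $r$ in $H^1(H^{3/2}(\Gamma))\cap H^2_\circ(H^{-1/2}(\Gamma))$.
\end{asu}

Assumption~\ref{as:small} is contained in the regularity, compatibility and smallness hypotheses of \cite[Theorem~6]{MN}, where the initial data also vanish. Assumption~\ref{as:g} is tacit there. The formula for the derivative involves $\partial_ng$, and its proof in \cite{MN} uses the rule for differentiating surface integrals of $W^{2,1}(U)$ functions. Data that depend on $d$ are covered by Remark~\ref{rem:g}.

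Only the values of $h$ and $g$ near $\overline\Omega$ matter. After multiplying by a cutoff function, we regard both as compactly supported functions on $\R^l$. Then $F_d$ is a $C^{2,1}$ diffeomorphism of $\R^l$ for small $|d|$.

\begin{theorem}\label{th:state}
There is $r>0$, independent of $h$, with the following property. Under Assumption~\ref{as:small}, problem \eqref{eq:state} on $\Omega_d$ has a solution $\psi_d\in W(\Omega_d)$ for all small $|d|$, and
\begin{equation}\label{eq:unif}
\|\psi_d\|_{W(\Omega_d)}\le C_*,\qquad 1-2k\dot\psi_d\ge\alpha\quad\text{on }\Omega_d\times(0,T),
\end{equation}
with $C_*,\alpha>0$ independent of $d$.
\end{theorem}

Uniqueness will follow from the duality identity; see Remark~\ref{rem:uniq}.

\begin{proof}
Regard $R=H^1(\Omega)\times H^{3/2}(\Gamma)$ as a subspace of $V^*$, the pair $(f,\mu)$ acting by $\phi\mapsto\int_\Omega f\phi\dx+\int_\Gamma\mu\phi\dg$. Put
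\[
X=H^1_\circ(H^3)\cap H^2_\circ(V)\cap H^3_\circ(V^*),\qquad Y=L^2(R)\cap H^1_\circ(V^*).
\]
By (C), $X\hookrightarrow W(\Omega)$. Define $\langle A_du,\phi\rangle=(M_d\nabla u,\nabla\phi)$. For $u=\psi_d\circ F_d$, the weak form \eqref{eq:weak} on $\Omega_d$ becomes
\begin{equation}\label{eq:fp}
L_du=\ell_d+B_d(u,u),
\end{equation}
where $\ell_d=(0,w_d\Lambda g^d)$ and
\[
L_du=I_d\ddot u+A_d\Lambda u,\qquad
B_d(u,v)=\partial_t\bigl(kI_d\,\dot u\dot v+\sigma M_d\nabla u\cdot\nabla v\bigr).
\]
Functions of class $C^{1,1}$ are multipliers on $H^2(\Omega)$, $V$, $V^*$, $H^{3/2}(\Gamma)$ and $H^{-1/2}(\Gamma)$. In particular, $\|\ell_d\|_Y\lesssim r$.

\smallskip
\noindent\textbf{The linear part.} For $u\in H^3$ we have $A_du=(-\div(M_d\nabla u),\,M_d\nabla u\cdot n)\in R$. So $A_d\to A_0$ in operator norm, both from $H^3$ to $R$ and from $V$ to $V^*$. Consequently $L_d\to L_0$ in the norm of bounded operators from $X$ to $Y$.

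We claim that $L_0$ is bijective. It is injective by Proposition~\ref{pr:lin} with $a=1$, $\beta=0$ and $y_0=0$. Given $F\in Y$, let $v$ be the solution from that proposition with source $\dot F$, and put $u=\int_0^tv\ds$. Then $u\in H^2_\circ(V)\cap H^3_\circ(V^*)$ and $L_0u=F$. Since $A_0\Lambda u=F-\ddot u\in L^2(R)$, (B) gives $\Lambda u\in L^2(H^3)$, so $u\in X$. This proves the claim. It follows that $L_d$ is invertible for small $|d|$, with $\|L_d^{-1}\|\le2\|L_0^{-1}\|$.

\smallskip
\noindent\textbf{The quadratic part.} Let $u,v\in X$. Let $\xi$ be a first derivative of $u$ in time or space, and let $\eta$ be one of $v$. Both lie in $C(H^2)\cap H^1_\circ(V)\cap H^2_\circ(V^*)$, and so $\dot\xi\in C(L^2)$. By (C),
\[
\partial_t(\xi\eta)=\dot\xi\eta+\xi\dot\eta\in L^2(V),\qquad
\partial_t^2(\xi\eta)=\ddot\xi\eta+2\dot\xi\dot\eta+\xi\ddot\eta\in L^2(V^*),
\]
and $\partial_t(\xi\eta)$ vanishes at $t=0$. (To justify the product rule, extend by zero to $t<0$ and mollify in time.) Hence $\|B_d(u,v)\|_Y\lesssim\|u\|_X\|v\|_X$.

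\smallskip
We have found a constant $C_1$, independent of $h$, such that $\|L_d^{-1}\ell_d\|_X\le C_1r$ and $\|L_d^{-1}B_d\|\le C_1$ for small $|d|$. If $4C_1^2r<1$, the map $u\mapsto L_d^{-1}(\ell_d+B_d(u,u))$ is a contraction of the closed ball of radius $2C_1r$ in $X$. Its fixed point solves \eqref{eq:fp}. The function $\psi_d=u\circ F_d^{-1}$ satisfies $\|\psi_d\|_{W(\Omega_d)}+\|\dot\psi_d\|_{L^\infty}\lesssim r$. After decreasing $r$, we obtain \eqref{eq:unif} with $\alpha=\frac12$.
\end{proof}

From now on we use only Assumption~\ref{as:g} and the bounds \eqref{eq:unif}.

\section{Analysis of a general adjoint problem}\label{sec:adj}

Let $m\in W(\Omega)$, $f\in L^2(Q)$ and $f_T\in L^2(\Omega)$. The adjoint problem at $m$ is
\begin{equation}\label{eq:adj}
\begin{aligned}
\partial_t\bigl((1-2k\dot m)\dot p\bigr)-c^2\Delta p+b\Delta\dot p-2\sigma\div(\dot p\nabla m)&=f&&\text{in }Q,\\
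c^2\partial_np-b\,\partial_n\dot p+2\sigma\dot p\,\partial_nm&=0&&\text{on }\Sigma,\\
p=0,\qquad (1-2k\dot m)\dot p&=-f_T&&\text{at }t=T.
\end{aligned}
\end{equation}
The datum $f_T$ is needed only in Section~\ref{sec:other}. By a solution we mean a function $p\in H^1(V)$ with $p(T)=0$ such that
\begin{multline}\label{eq:adjweak}
\int_Q\Bigl(-(1-2k\dot m)\dot p\,\dot\phi+(c^2\nabla p-b\nabla\dot p+2\sigma\dot p\nabla m)\cdot\nabla\phi\Bigr)\dx\dt\\
=\int_Qf\phi\dx\dt+(f_T,\phi(T))\qquad\text{for all }\phi\in H^1_\circ(V).
\end{multline}

\begin{proposition}\label{pr:adj}
If $1-2k\dot m\ge\alpha>0$, then \eqref{eq:adj} has a unique solution, and
\begin{equation}\label{eq:adjest}
\|p\|_{H^1(V)}+\|p\|_{L^2(H^2)}\le C\bigl(\|f\|_{L^2(Q)}+\|f_T\|_{L^2}\bigr).
\end{equation}
The constant depends on $m$ only through $\alpha$ and a bound for $\|m\|_{W(\Omega)}$.
\end{proposition}

\begin{proof}
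For $u(t)=p(T-t)$, equation \eqref{eq:adjweak} is the problem of Proposition~\ref{pr:lin}, integrated by parts in time. The coefficients are $a(t)=1-2k\dot m(T-t)$ and $\beta(t)=-2\sigma\nabla m(T-t)$, and the data are $F(t)=f(T-t)$ and $y_0=f_T$.
\end{proof}

The \emph{adjoint state} of $J$ is the solution for $m=\psi$, $f=(\psi-\psi_D)\chi_D$ and $f_T=0$. Since $\partial_n\psi=g$, this is the adjoint problem of \cite{MN}. A solution in the smoother class used there satisfies \eqref{eq:adjweak}, so it coincides with ours.

\section{Duality and continuity with respect to shape}\label{sec:cont}

Let $\mathcal E$ be a linear extension operator that is bounded from $H^j(\Omega)$ to $H^j(\R^l)$ for $0\le j\le3$ \cite[Chapter~VI, Theorem~5]{Ste}. By means of a cutoff, we arrange that all extensions vanish outside a fixed ball. We extend solutions of \eqref{eq:adj} by $\mathcal E$, and we extend $\psi_d$ by $(\mathcal E(\psi_d\circ F_d))\circ F_d^{-1}$, keeping the same symbols. The extended states are bounded in $W(\R^l)$ and have zero initial data. They need not satisfy any equation outside $\Omega_d$. On $Q$ we define
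\[
z_d=\psi_d-\psi,\qquad m_d=\tfrac12(\psi_d+\psi).
\]
By (C), the functions $\dot\psi_d$ are uniformly H\"older continuous in space. Every $x\in\Omega$ lies within $O(|d|)$ of the point $F_d(x)\in\Omega_d$. Hence \eqref{eq:unif} gives $1-2k\dot m_d\ge\alpha/2$ on $Q$ for small $|d|$, and Proposition~\ref{pr:adj} applies to $m_d$ uniformly in $d$.

For $p\in L^2(H^2(\Omega))$, extended by $\mathcal E$, we introduce two functions on $\R^l$:
\[
\Phi[p]=\int_0^Tp\,\Lambda g\dt,\qquad E_d[p]=\int_0^Te(\psi_d,p)\dt .
\]
Both vanish outside a fixed ball. By (C), the functions $\nabla\Lambda\psi_d$ and
\[
N(\psi_d)=(1-2k\dot\psi_d)\ddot\psi_d-2\sigma\nabla\psi_d\cdot\nabla\dot\psi_d
\]
are bounded in $L^2(H^1(\R^l))$. Using (C) again, we get
\begin{equation}\label{eq:PhiE}
\|\Phi[p]\|_{W^{2,1}(\R^l)}+\|E_d[p]\|_{W^{1,3/2}(\R^l)}\lesssim\|p\|_{L^2(H^2(\Omega))}.
\end{equation}
Finally, we write
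\[
\delta_d^\Gamma\Phi=\int_{\Gamma_d}\Phi\dg-\int_\Gamma\Phi\dg,\qquad
\delta_d^\Omega E=\int_{\Omega_d}E\dx-\int_\Omega E\dx .
\]

\begin{proposition}[Duality identity]\label{pr:key}
If $p$ solves \eqref{eq:adj} with $m=m_d$, then
\begin{equation}\label{eq:key}
\int_Qfz_d\dx\dt+(f_T,z_d(T))=\delta_d^\Gamma\Phi[p]-\delta_d^\Omega E_d[p].
\end{equation}
\end{proposition}

\begin{proof}
Factoring the differences of squares in \eqref{eq:e} gives
\[
e(\psi_d,p)-e(\psi,p)=p\,\partial_t\bigl((1-2k\dot m_d)\dot z_d-2\sigma\nabla m_d\cdot\nabla z_d\bigr)+\nabla\Lambda z_d\cdot\nabla p .
\]
Integrate over $Q$, and integrate by parts in time using $z_d(0)=\dot z_d(0)=0$ and $p(T)=0$. The result is the left-hand side of \eqref{eq:adjweak} with $\phi=z_d$. Therefore
\[
\int_Qfz_d\dx\dt+(f_T,z_d(T))=\int_\Omega E_d[p]\dx-\int_\Omega E_0[p]\dx .
\]
The weak forms \eqref{eq:weak} on $\Omega_d$ and on $\Omega$, tested with $p$, read
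\[
\int_{\Omega_d}E_d[p]\dx=\int_{\Gamma_d}\Phi[p]\dg,\qquad
\int_\Omega E_0[p]\dx=\int_\Gamma\Phi[p]\dg .
\]
These three equalities give \eqref{eq:key}.
\end{proof}

\begin{corollary}\label{co:lip}
We have $\|z_d\|_{L^2(Q)}\lesssim|d|$, and $z_d\to0$ in $H^1(Q)$ as $d\to0$.
\end{corollary}

\begin{proof}
Take $f=z_d$ and $f_T=0$ in \eqref{eq:key}. Lemma~\ref{le:move}(i) of the appendix, \eqref{eq:PhiE} and \eqref{eq:adjest} yield
\[
\|z_d\|_{L^2(Q)}^2\lesssim|d|\,\|p\|_{L^2(H^2)}\lesssim|d|\,\|z_d\|_{L^2(Q)} .
\]
The family $z_d$ is bounded in $W(\Omega)\hookrightarrow H^2(Q)$, so the second claim follows from Rellich's theorem.
\end{proof}

\begin{remark}\label{rem:uniq}
The state is unique in $W(\Omega)$. Let $\tilde\psi\in W(\Omega)$ be another solution, and put $m=\frac12(\tilde\psi+\psi)$. On any time interval $[0,\tau]$ where $1-2k\dot m\ge\alpha/2$, the proof of \eqref{eq:key} with two equal domains gives $\int f(\tilde\psi-\psi)=0$ for every $f$. Thus $\tilde\psi=\psi$, and so $1-2k\dot m\ge\alpha$, on that interval. As $\dot m$ is continuous on $\overline Q$ and $\dot m(0)=0$, the maximal such interval is $[0,T]$. The same argument applies on each $\Omega_d$.
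\end{remark}

\section{Shape derivative}\label{sec:der}

For small $|d|$ we have $\overline{D_S}\subset\Omega_d$, so $J(\Omega_d)$ is given by \eqref{eq:J} with $\psi_d$ in place of $\psi$. The Eulerian derivative is
\[
\mathrm dJ(\Omega)h=\lim_{d\to0}\frac{J(\Omega_d)-J(\Omega)}d .
\]

\begin{theorem}\label{th:main}
Let $h\in\mathcal D$, and let Assumption~\ref{as:g} hold. Suppose that Assumption~\ref{as:small} holds with $r$ as in Theorem~\ref{th:state} or, more generally, that states satisfying \eqref{eq:unif} exist for small $|d|$. Let $p$ be the adjoint state of $J$. Then $\mathrm dJ(\Omega)h$ exists, and
\begin{equation}\label{eq:main}
\begin{aligned}
\mathrm dJ(\Omega)h={}&\int_\Sigma\Bigl(\partial_n\bigl((c^2g+b\dot g)p\bigr)+\kappa\,(c^2g+b\dot g)p\Bigr)(h\cdot n)\dg\dt\\
&-\int_\Sigma\Bigl((1-2k\dot\psi)\ddot\psi p+c^2\nabla p\cdot\nabla\psi+b\nabla p\cdot\nabla\dot\psi\\
&\hspace{4.2cm}-2\sigma p\nabla\psi\cdot\nabla\dot\psi\Bigr)(h\cdot n)\dg\dt .
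\end{aligned}
\end{equation}
The right-hand side is linear and continuous in $h$.
\end{theorem}

\begin{proof}
Let $p_d$ solve \eqref{eq:adj} with $m=m_d$, $f=(m_d-\psi_D)\chi_D$ and $f_T=0$. Then \eqref{eq:key} gives
\begin{equation}\label{eq:incr}
J(\Omega_d)-J(\Omega)=\int_D(m_d-\psi_D)z_d\dx\dt=\delta_d^\Gamma\Phi[p_d]-\delta_d^\Omega E_d[p_d].
\end{equation}
It remains to divide by $d$ and pass to the limit. By \eqref{eq:adjest} and \eqref{eq:PhiE}, every sequence $d\to0$ has a subsequence along which
\[
p_d\wto p_*\ \text{ in }H^1(V)\cap L^2(H^2),\qquad E_d[p_d]\wto E_*\ \text{ in }W^{1,3/2}(\R^l).
\]

We first identify $p_*$. The coefficients $\dot m_d$ and $\nabla m_d$ are uniformly bounded, and by Corollary~\ref{co:lip} they converge in $L^2(Q)$ to $\dot\psi$ and $\nabla\psi$. For fixed $\phi$, the products $\dot m_d\dot\phi$ and $\nabla m_d\cdot\nabla\phi$ therefore converge in $L^2(Q)$, and we may pass to the limit in \eqref{eq:adjweak}. As $p_*(T)=0$, uniqueness gives $p_*=p$. The map $\Phi[\,\cdot\,]$ is linear and bounded, so $\Phi[p_d]\wto\Phi[p]$ in $W^{2,1}(\R^l)$.

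Next we identify $E_*$ on $\Omega$. Both $p_d$ and $\nabla p_d$ are bounded in $H^1(Q)$, so they converge strongly in $L^2(Q)$. The factors $N(\psi_d)$ and $\nabla\Lambda\psi_d$ are bounded in $L^2(Q)$. By \eqref{eq:e} and Corollary~\ref{co:lip}, they converge to $N(\psi)$ and $\nabla\Lambda\psi$ as distributions, hence weakly in $L^2(Q)$. It follows that $E_*=E_0[p]$ in $\Omega$. In particular, these two functions have the same trace on $\Gamma$.

The functions $E_d[p_d]$ vanish outside a fixed ball, so they also converge weakly in $W^{1,1}(\R^l)$. Lemma~\ref{le:move}(ii), applied to \eqref{eq:incr}, now gives
\[
\frac{J(\Omega_d)-J(\Omega)}d\longrightarrow\int_\Gamma\bigl(\partial_n\Phi[p]+\kappa\,\Phi[p]-E_0[p]\bigr)(h\cdot n)\dg .
\]
This limit does not depend on the subsequence, and it is the right-hand side of \eqref{eq:main}. The factor multiplying $h\cdot n$ is independent of $h$, and it lies in $L^1(\Gamma)$ by \eqref{eq:PhiE}. This proves the last claim.
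\end{proof}

\begin{remark}\label{rem:g}
Suppose that the datum on $\Gamma_d$ is $g+d\,g_d'$, where $g_d'\circ F_d\to g'$ in $H^1(L^1(\Gamma))$, and that \eqref{eq:unif} holds. The right-hand side of \eqref{eq:key} then gains the term $d\int_0^T\!\int_{\Gamma_d}p\,\Lambda g_d'\dg\dt$. Since $H^2\hookrightarrow C^{0,1/2}$, the same proof applies, and it adds $\int_\Sigma p\,\Lambda g'\dg\dt$ to \eqref{eq:main}.
\end{remark}

\subsection{Other objectives}\label{sec:other}

The two further costs studied in \cite{MN} are also quadratic, so only the right-hand side of \eqref{eq:adjweak} changes.

\medskip
\noindent\textbf{Final-time tracking.} Let $\psi_{D_S}\in L^2(D_S)$ and
\[
J_T(\Omega)=\frac12\int_{D_S}(\psi(T)-\psi_{D_S})^2\dx .
\]
The increment of $J_T$ is the left-hand side of \eqref{eq:key} for $f=0$ and $f_T=(m_d(T)-\psi_{D_S})\chi_{D_S}$. These data converge in $L^2(\Omega)$ by Corollary~\ref{co:lip}. The proof of Theorem~\ref{th:main} thus gives \eqref{eq:main} for $J_T$, where $p$ solves \eqref{eq:adj} with $m=\psi$, $f=0$ and $f_T=(\psi(T)-\psi_{D_S})\chi_{D_S}$.

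\medskip
\noindent\textbf{Pressure tracking.} Let $f_D\in H^1(L^2(\Omega))$ and
\[
J_{\mathrm p}(\Omega)=\frac12\int_D(\dot\psi-f_D)^2\dx\dt .
\]
The increment of $J_{\mathrm p}$ is the value at $\phi=z_d$ of the functional
\begin{equation}\label{eq:press}
\int_D(\dot m_d-f_D)\dot\phi\dx\dt=-\int_D(\ddot m_d-\dot f_D)\phi\dx\dt+\Bigl[\int_{D_S}(\dot m_d-f_D)\phi\dx\Bigr]_{t_0}^{t_1}.
\end{equation}
Proposition~\ref{pr:adj} solves \eqref{eq:adjweak} for each term on the right, with bounds uniform in $d$. For a term at time $t_i>0$, we apply it on $(0,t_i)$ and continue the solution by zero; a term at time $0$ vanishes. Let $p_d$ be the sum of these solutions. The left-hand side of \eqref{eq:press} converges for each $\phi$, so the proofs of Proposition~\ref{pr:key} and Theorem~\ref{th:main} apply to $p_d$. They give \eqref{eq:main} for $J_{\mathrm p}$, where $p$ solves \eqref{eq:adjweak} with $m=\psi$ and right-hand side $\int_D(\dot\psi-f_D)\dot\phi\dx\dt$.

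\section*{Conclusion and outlook}

The single identity \eqref{eq:key} yields uniqueness of the state, its continuity with respect to the shape, and the boundary form of the shape derivative. Because it has no remainder, weak convergence of the adjoint states suffices. The formula holds at any amplitude for which the states remain bounded and nondegenerate in the sense of \eqref{eq:unif}. For models that are not quadratic, the natural substitute for the midpoint is the average of the linearizations along the segment from $\psi$ to $\psi_d$, as in \cite{Stu}. We have not pursued this here.

\appendix
\section{Integrals over perturbed domains}

The following lemma extends the classical differentiation rules for volume and surface integrals to weakly convergent integrands. We use the tangential Green formula \cite[Chapter~9, \S5]{DZ},
\begin{equation}\label{eq:green}
\int_\Gamma(\Phi\div_\Gamma h+h\cdot\nabla\Phi)\dg=\int_\Gamma(\partial_n\Phi+\kappa\Phi)(h\cdot n)\dg ,
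\end{equation}
which passes by density from smooth functions to $\Phi\in W^{2,1}(\R^l)$.

\begin{lemma}\label{le:move}
\textup{(i)} For small $|d|$,
\[
|\delta_d^\Omega E|\lesssim|d|\,\|E\|_{W^{1,1}(\R^l)},\qquad
|\delta_d^\Gamma\Phi|\lesssim|d|\,\|\Phi\|_{W^{2,1}(\R^l)} .
\]
\textup{(ii)} If $0\ne d_j\to0$, $E_j\wto E$ in $W^{1,1}(\R^l)$ and $\Phi_j\wto\Phi$ in $W^{2,1}(\R^l)$, then
\[
\frac{\delta_{d_j}^\Omega E_j}{d_j}\to\int_\Gamma E\,(h\cdot n)\dg,\qquad
\frac{\delta_{d_j}^\Gamma\Phi_j}{d_j}\to\int_\Gamma(\partial_n\Phi+\kappa\Phi)(h\cdot n)\dg .
\]
\end{lemma}

\begin{proof}
For smooth integrands, a change of variables and the fundamental theorem of calculus give
\begin{equation}\label{eq:quot}
\begin{aligned}
\frac{\delta_d^\Omega E}d&=\int_\Omega\frac{I_d-1}d\,E\circ F_d\dx+\int_0^1\!\!\int_\Omega h\cdot(\nabla E)\circ F_{sd}\dx\ds,\\
\frac{\delta_d^\Gamma\Phi}d&=\int_\Gamma\frac{w_d-1}d\,\Phi\circ F_d\dg+\int_0^1\!\!\int_\Gamma h\cdot(\nabla\Phi)\circ F_{sd}\dg\ds .
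\end{aligned}
\end{equation}
Here $(I_d-1)/d\to\div h$ and $(w_d-1)/d\to\div_\Gamma h$ uniformly. Composition with $F_{sd}$ is uniformly bounded on $L^1$ and on $W^{1,1}$, and the trace is bounded from $W^{1,1}(\Omega)$ to $L^1(\Gamma)$. So \eqref{eq:quot} extends by density, and (i) follows.

For (ii), we claim that $v_j\wto v$ in $L^1(\R^l)$ and $\varepsilon_j\to0$ imply $v_j\circ F_{\varepsilon_j}\wto v$ in $L^1(\Omega)$. Let $\phi\in L^\infty(\Omega)$, extended by zero. Then
\[
\int_\Omega(v_j\circ F_{\varepsilon_j})\,\phi\dx=\int_{\R^l}v_j\phi_j\dx,\qquad
\phi_j=(\phi/I_{\varepsilon_j})\circ F_{\varepsilon_j}^{-1}.
\]
The $\phi_j$ are uniformly bounded and vanish outside a fixed ball. They converge to $\phi$ in $L^1$, as one sees by approximating $\phi$ with continuous functions, and hence in measure. A weakly convergent sequence in $L^1$ is equi-integrable, by the Dunford--Pettis theorem. Thus $\int v_j(\phi_j-\phi)\dx\to0$, which proves the claim.

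Since $DF_{\varepsilon_j}$ tends uniformly to the identity, the chain rule gives the same statement with $W^{1,1}$ in place of $L^1$. In that case the traces converge weakly in $L^1(\Gamma)$ as well. We apply these facts to \eqref{eq:quot} with $\varepsilon_j=sd_j$, $0\le s\le1$, and use dominated convergence in $s$. The two quotients tend to $\int_\Omega\div(Eh)\dx$ and to the left-hand side of \eqref{eq:green}, respectively. The divergence theorem and \eqref{eq:green} complete the proof.
\end{proof}

\end{document}
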